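# AMPLIFY TWICE: RECOVERING RETRAINED PREDICTIONS WITHOUT REALIZABILITY WHEN POOLING GAINS ARE SMALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning by amplification infers the effect of deleting data from the effect of giving those data more weight. Its existing guarantee requires every trained model to be close to an ideal conditional law. We replace this requirement by a weaker one: an explicit rule that pools the outputs of the factual, amplified, and retrained models, with no fitted parameters, lowers their training loss by at most $\delta$. Under this condition, the factual model and **two** amplified models recover the retrained next-token distribution with average $L_1$ error $O(\sqrt\delta+\alpha^{3/4}\delta^{1/4})$ on retain contexts, where $\alpha$ is the forget fraction. One amplified model can leave error $\Omega(\alpha)$, even with arbitrarily small per-token error in its prefix likelihoods.

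For $K$ sources, a single random collection of $M$ runs serves, with high probability, every $k$-source request that meets the pooling condition. The error is $O\big(\sqrt k\,(\sqrt\delta+\alpha^{3/4}\delta^{1/4}+\sqrt{\log K/M})\big)$. For $\alpha\le1/2$, $\delta\le1$, and $K\ge2(k+M)$, the better of our decoder and the unchanged model is minimax optimal, up to $\sqrt{\log K}$, among decoders that see only $M$ runs with preset weights in $[1,3]$. On any corpus, near-optimal circuits meet the pooling condition at all but a bounded number of geometrically spaced sizes.

## 1 INTRODUCTION

An unlearning method for a language model is judged against the model that training would have produced without the forget data. One way to approach that model is to strengthen the forget data and reverse the resulting change in prediction (Eldan & Russinovich, 2023). CURE (Anonymous, 2026) makes this precise. If the factual and amplified models equal ideal mixture laws, their difference gives the direction of removal and their prefix likelihood ratio gives its magnitude.

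Trained models need not resemble ideal laws. In an empirical corpus, a context that occurs once has a deterministic continuation and a deterministic source, and a model that has not memorized the corpus knows neither. CURE's approximation bound pays separately for the distances of the factual, amplified, and retrained models from their ideal laws, so it is uninformative in this situation. The question is therefore: *when does amplification determine the retrained model itself, if none of the models has learned the true distribution?*

We show that loss minimization supplies the missing structure. Suppose the predictions of several runs cannot all be explained by one mixture model. They can then be adjusted so that their combined loss falls, whichever source and token occur. Models that gain little from this adjustment must nearly obey a common mixture law, although it may be far from the true one.

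This argument acts on one context at a time and does not make prefix likelihood ratios reliable. We obtain the magnitude of removal from a second amplification instead, which measures how quickly the response saturates. We make three contributions.

- **A transfer theorem.** Inequalities for ideal mixtures at a single context extend to arbitrary predictors, with a pooling gain in place of the distance to the truth (Theorem 3.1).
- **Recovery of the retrained model.** When that gain is small, three models suffice for one request, and a number logarithmic in $K$ suffices, at fixed accuracy, for all requests of bounded size (Theorems 2.2 and 4.1). For near-optimal circuits, we remove the gain condition at all but a bounded number of sizes in a prescribed sequence (Section 5).
- **Lower bounds.** For weights in $[1,3]$, they match the upper bounds, including the exponent $1/4$, up to a factor $\sqrt{\log K}$ in one term. They also show that one amplified model is insufficient (Section 6).

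Appendix A discusses earlier work, and Appendix B contains all proofs. The letters $c,C$ denote positive absolute constants.

## 2 IDENTIFYING THE RETRAINED PREDICTION

**Predictive target.** A corpus is any probability law $P$ on triples $(i,h,v)$. Here $i\in[K]$ is a source, $h$ is a context in a countable set, and $v$ is a token in a vocabulary $\mathcal V$ of size $V\ge2$. The law may be empirical, and a source may be a domain or a single document. For source weights $w\ge0$, a predictor $q$ has loss

$$L_w(q)=\mathbb E_P[-w_i\log q(v\mid h)].$$

A request is a set $S\subseteq[K]$ with indicator vector $s$. The factual model $q_D$ is trained with $w^D=\mathbf 1$, and the retrained model $q_R$ with $w^R=\mathbf 1-s$. The training procedure is arbitrary, provided each model has finite loss for its own weights. We measure

$$\operatorname{Err}(\widehat q)=\mathbb E_P\big[(1-s_i)\,\|\widehat q(\cdot\mid h)-q_R(\cdot\mid h)\|_1\big].$$

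### 2.1 TWO-DOSE IDENTIFICATION

A *local law* is a probability law $\mu$ on $[K]\times\mathcal V$. Write

$$\mu_i=\mu(i,\cdot),\qquad r_i=\|\mu_i\|_1,\qquad p=\sum_i\mu_i,\qquad d_i=\mu_i-r_ip.$$

For $x\in\mathbb R^K$, let $\mu(x)=\sum_ix_i\mu_i$, and define $r(x)$ and $d(x)$ in the same way. The ideal prediction under weights $\mathbf 1+tx$ is

$$\frac{\mu(\mathbf 1+tx)}{r(\mathbf 1+tx)}=p+\frac{t}{1+t\,r(x)}\,d(x).\tag{1}$$

**Proposition 2.1** (Two-dose identification). *Let $p_t$ be the vector in Eq. (1) with $x=s$, and assume $r(s)<1$. If $p_1=p_0$, the retain prediction $p_{-1}$ equals $p_0$. Otherwise,*

$$p_{-1}=p_0-\frac{\|p_2-p_0\|_1}{3\|p_2-p_0\|_1-4\|p_1-p_0\|_1}\,(p_1-p_0).$$

*Proof.* By Eq. (1), $p_1-p_0=d(s)/(1+r(s))$ and $p_{-1}-p_0=-d(s)/(1-r(s))$. If $d(s)\ne0$, the displayed fraction equals $(1+r(s))/(1-r(s))$. ∎

The formula uses no prefix probabilities. Section 4 gives a stable version for trained models.

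### 2.2 ONE DESIGN FOR MANY REQUESTS

A *design* consists of doses $\xi^1,\dots,\xi^m\in[0,1]^K$. For each $j\in[m]$ and $t\in\{1,2\}$, an auxiliary $q_{j,t}$ is trained with weights $w^{j,t}=\mathbf 1+t\xi^j$. Including the factual model, there are $M=2m+1$ observed runs, and none omits any data.

Let $\Lambda\ge1$ and $\omega\ge0$. The design **$(\Lambda,\omega)$-resolves** $S$ if, for every $x\in\mathbb R^K$,

$$|\langle x,s\rangle|\le\omega\|x\|_1+\Lambda|\langle x,\xi^j\rangle|\quad\text{for at least }3m/4\text{ indices }j.\tag{2}$$

When the request is known, the single dose $\xi^1=s$ gives $(\Lambda,\omega)=(1,0)$. Random doses handle requests that arrive later.

**Theorem 2.2** (Universal design). *Draw the doses independently and uniformly from $[0,1]^K$. With probability at least $1-e^{-m/128}$, for every $k\ge1$ the design resolves every request of size at most $k$ with*

$$\Lambda=50\sqrt k,\qquad \omega=1600\sqrt{2k\log(2K)/m}.$$

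*Proof sketch.* A vector with small $L_2$ norm relative to its $L_1$ norm has a small sum over $S$. Every other vector is detected by most doses (Appendix B.1).

## 3 RELIABILITY WITHOUT REALIZABILITY

### 3.1 THE POOLING GAIN

Index the observed runs by $\mathcal O=\{D\}\cup([m]\times\{1,2\})$, and let $\mathcal J=\mathcal O\cup\{R\}$. Set $\lambda_D=\lambda_R=1/3$ and $\lambda_{j,t}=1/(6m)$.

A *pooling rule* $T$ maps a tuple of token distributions $(q_a)_{a\in\mathcal J}$ to another such tuple. It sees neither the context nor the corpus. Applying it at every context produces predictors $T_aq$, and we define

$$\operatorname{Gain}(T)=\sum_{a\in\mathcal J}\lambda_a\big[L_{w^a}(q_a)-L_{w^a}(T_aq)\big].\tag{3}$$

The gain never exceeds the weighted excess loss over the true conditionals, and it can be much smaller. For example, fix any feature map of the context and let each model be the maximum-likelihood table on these features. Pooling produces tables on the same features, so every rule has gain at most zero, however poor the features are.

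### 3.2 FROM IDEAL MIXTURES TO TRAINED MODELS

Fix the predictions $(q_a)$ at one context. For a local law $\mu$ and a set $\mathcal I\subseteq\mathcal J$, define

$$E_a(\mu)=\mu(w^a)-r(w^a)\,q_a,\qquad \varepsilon_{\mathcal I}(\mu)=\sum_{a\in\mathcal I}\lambda_a\|E_a(\mu)\|_1.$$

These residuals measure how badly $\mu$ explains the predictions. They are linear in $\mu$.

**Theorem 3.1** (Transfer). *Suppose $\phi:[K]\times\mathcal V\to\mathbb R$ satisfies $\mathbb E_\mu\phi\le\varepsilon_{\mathcal I}(\mu)^2$ for every local law $\mu$. Then a convex quadratic program finds functions $g_a:\mathcal V\to[-1/2,1/2]$ such that each $q_a(1+g_a)$ is a probability vector and*

$$\sum_{a\in\mathcal I}\lambda_aw_i^a\log(1+g_a(v))\ge\frac{\phi(i,v)}{48}\qquad\text{for all }(i,v).\tag{4}$$

*Proof sketch.* For each $\mu$, the residuals specify a profitable bet against the predictions. The minimax theorem gives one bet that works for all $\mu$ (Appendix B.2).

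**The mixture law becomes a conclusion.** Take $\mathcal I=\mathcal J$ and let $\phi$ be the constant $\min_\mu\varepsilon_{\mathcal J}(\mu)^2$. Averaging Eq. (4) shows that the resulting rule satisfies

$$\mathbb E_h\min_\mu\varepsilon_{\mathcal J}(\mu)^2\le48\operatorname{Gain}(T)$$

on every corpus. When this gain is small, all runs, including the unobserved retraining, are nearly explained by a common mixture at typical contexts.

## 4 RECOVERY BY TWO-DOSE DECODING

**The decoding rule.** Given $\alpha\in(0,1]$ and $\delta>0$, set $\tau=\sqrt{\delta/\alpha}$ and $\eta=\Lambda\sqrt\tau$. At each context, solve the convex quadratic program

$$\widehat\mu\in\arg\min_\mu\big\{\varepsilon_{\mathcal O}(\mu)^2+\tau^2r(s)\big\},\tag{5}$$

breaking ties by a fixed rule. Let $\widehat p,\widehat r,\widehat d$ be the values of $p,r(s),d(s)$ for $\widehat\mu$. Output

$$\widehat q=\begin{cases}\widehat p,&\|\widehat d\|_1\le4\omega+\eta\widehat r,\\[2pt] \widehat p-\widehat d/(1-\widehat r),&\text{otherwise.}\end{cases}\tag{6}$$

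The second expression is the retain conditional of $\widehat\mu$, so no probability repair is needed. The decoder keeps no state between tokens.

**Theorem 4.1** (Recovery of the retrained model). *Suppose the design $(\Lambda,\omega)$-resolves $S$, and put*

$$B=\omega+\Lambda\big(\sqrt\delta+\alpha^{3/4}\delta^{1/4}\big).$$

*There is a pooling rule $T$, depending only on the design and $S,\Lambda,\omega,\alpha,\delta$, with the following property. For every corpus with $P(i\in S)\le\alpha$ and all predictors with $\operatorname{Gain}(T)\le\delta$,*

$$\mathbb E_P\Big[\big(1-s_i+\|\widehat d(h)\|_1\big)\,\|\widehat q(\cdot\mid h)-q_R(\cdot\mid h)\|_1\Big]\le CB.\tag{7}$$

*In particular, $\operatorname{Err}(\widehat q)\le CB$. On rational inputs, the decoder and $T$ can be implemented in time polynomial in $K,m,V$, and the bit length.*

*Proof sketch.* We first bound the decoder's error against every local law, in terms of that law's residuals. Theorem 3.1 converts this into a statement about the corpus (Appendix B.3).

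The constant does not depend on vocabulary size or context length. No margin on the source posterior is assumed.

**Forget contexts.** The term $\|\widehat d(h)\|_1$ in Eq. (7) also covers contexts drawn from the forget sources. Those with estimated response $\|\widehat d(h)\|_1\ge\theta$ contribute error at most $CB/\theta$. Some restriction is necessary, since the retain loss does not constrain $q_R$ at a context absent from the retain data.

**Auxiliaries obtained by fine-tuning.** Theorem 4.1 remains valid if the auxiliary losses in Eq. (3) are replaced by

$$\mathbb E_P\big[D_{\mathrm{KL}}(q_D(\cdot\mid h)\,\|\,q(\cdot\mid h))-t\xi_i^j\log q(v\mid h)\big],\tag{8}$$

with the anchor $q_D$ held fixed. This is a forward-KL counterpart of CURE's objective. For $\xi^1=s$, it uses corpus contexts and forget examples, and needs no retain labels.

## 5 GUARANTEES FOR LOSS MINIMIZERS

In this section, contexts are bit strings of a fixed length and $\delta\le1$. Predictors are Boolean circuits that output probability vectors with $\lceil\log_2(24V/\delta)\rceil$ fractional bits. The design and parameters are rational. The number $N$ is a sufficiently large polynomial in $K,m,V$, and their bit length. Define the scaling curve

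$$F(n)=\sum_{a\in\mathcal J}\lambda_a\min_{\operatorname{size}(q)\le n}L_{w^a}(q).$$

**Corollary 5.1** (Recovery at flat scales). *Suppose the design $(\Lambda,\omega)$-resolves $S$ and $P(i\in S)\le\alpha$. Let $n\ge N$, and let every $q_a$, including $q_R$, minimize its loss to within $\delta/4$ among circuits of size at most $n$. Then Eq. (7) holds whenever*

$$F(n)-F((2m+3)n)\le\delta/2.$$

*For each corpus and request, this condition fails for at most $6\log(2V)/\delta$ of the sizes $n=(2m+3)^\ell N$, $\ell\ge0$.*

For a known request, it therefore suffices that a fivefold increase in size gains little. The loss that remains is irrelevant. In the worst case, the first flat size may be exponential in $1/\delta$. Polynomial overhead suffices if the runs share one circuit and the goal is retain loss.

**Theorem 5.2** (All requests at polynomial overhead). *Suppose the design $(\Lambda,\omega)$-resolves every request of size at most $k$, and $B\le1/2$. Fix any corpus and any size $n$. For all but $6\log(2V)/\delta$ integers $\ell\ge1$, the following holds.*

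*Take any circuit with output heads $(q_a)_{a\in\mathcal O}$ that minimizes $\sum_{a\in\mathcal O}\lambda_aL_{w^a}(q_a)$ to within $\delta/4$ among circuits of size at most $\ell(n+N)$. For every $S$ with $|S|\le k$ and $P(i\in S)\le\alpha$, the smoothed output $\overline q=(1-B)\widehat q+B/V$ satisfies*

$$L_{w^R}(\overline q)\le\min_{\operatorname{size}(q)\le n}L_{w^R}(q)+CB\log(V/B).$$

*Proof sketch for both results.* A failure yields a larger circuit with noticeably smaller training loss. The loss is bounded, so this can happen only a bounded number of times (Appendix B.4).

## 6 LIMITS OF AMPLIFICATION

We now allow any weights $w^1=\mathbf 1,w^2,\dots,w^M\in[1,3]^K$, and any probability vector $\lambda$ on these runs and the retraining. A decoder may be randomized and computationally unbounded. It receives the entire observed predictors, the weights, and $S,\alpha,\delta$, but has no other access to the corpus.

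An instance is *$\delta$-accurate* if

$$\sum_a\lambda_a\big[L_{w^a}(q_a)-\inf_qL_{w^a}(q)\big]\le\delta.$$

Every pooling rule then has gain at most $\delta$.

### 6.1 THE MINIMAX RATE

**Theorem 6.1** (Lower bound). *Let $0<\alpha\le1/2$, $0<\delta\le1$, and $K\ge2k\ge2$. Put $\chi=1$ if $K\ge2(k+M)$, and $\chi=0$ otherwise. For every choice of weights and $\lambda$, there is a request of size $k$ on which every decoder has expected error at least*

$$c\Big[\sqrt\delta+\min\Big\{\alpha,\ \sqrt k\Big(\sqrt\delta+\alpha^{3/4}\delta^{1/4}+\frac{\chi}{\sqrt M}\Big)\Big\}\Big]\tag{9}$$

*on some $\delta$-accurate instance with $V=2$ and $P(i\in S)=\alpha$. If $K=2$ and $k=1$, either request may be used.*

*Proof sketch.* Each term comes from two instances with identical observations. For the fourth root, we use a context with retain share of order $\gamma$. The second dose reveals this share only through an effect of order $\gamma^2/k$ (Appendix B.5).

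Returning $q_D$ gives error $O(\alpha+\sqrt\delta)$ under its own pooling condition (Appendix B.3). The better of $q_D$ and Eq. (6) therefore attains Eq. (9) up to constants for two sources, using three runs. When $\chi=1$, the random design attains it up to $\sqrt{\log K}$ in the last term. In these regimes, knowing that the models are close to the truth does not otherwise improve the rate.

### 6.2 ONE DOSE IS NOT ENOUGH

**Theorem 6.2** (Failure of a single auxiliary). *Fix $\kappa>0$ and $0<\alpha\le1/4$. Suppose there are two sources, and the decoder observes only the factual model and one auxiliary with forget weight $1+\kappa$. Its worst-case expected error is at least $\alpha/16$, even when all answer-token predictions are exactly optimal.*

*For every $H\ge1$, this remains true for $H$-token prompts when the two models also supply prompt likelihoods with KL error at most $16(1+\kappa)^3/H$ at every prompt position.*

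*Proof sketch.* One shift is compatible with two retain shares. The difference between the corresponding prompt laws can be spread over all $H$ positions (Appendix B.6).

This is consistent with CURE's identity, which assumes exact prefix likelihoods. It shows that small per-token error cannot replace that assumption. On the same instances, an optimal second auxiliary lets the error in Theorem 4.1 tend to zero with $\delta$.

## 7 DISCUSSION AND CONCLUSION

Amplification can recover a retrained model even when no model has learned the data distribution. It suffices that the runs gain little from pooling their predictions. Two doses identify the magnitude of removal, and random doses prepare for requests that are not yet known.

We do not prove that a particular optimizer attains a small gain, and we report no measurements of it. The guarantees concern next-token predictions at corpus contexts. They do not cover free-running generation or the erasure of stored parameters. Preparing the auxiliaries requires the corpus or its contexts, and decoding takes time polynomial in $K$. The factor $\sqrt{\log K}$ between the upper and lower bounds remains open.

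## A Relation to Existing Unlearning and Prediction Methods

**Mixture-based recovery.** The amplified observation and the ideal response in Eq. (1) come from CURE, which also notes that one amplified conditional need not identify the retain law. Theorem 6.2 extends that observation to approximate prefix likelihoods. Block et al. (2026) assume that the base model equals the data mixture and use retain samples. Mansour et al. (2008) combine source predictors using source densities. Thudi et al. (2025) relate data mixing to prediction mixing when models are close to Bayes optimal and there is no covariate shift. Theorem 4.1 requires neither closeness to the true law nor knowledge of source densities. Linear-fractional extrapolation to dose $-1$ already appears in measurement-error correction (Cook & Stefanski, 1994).

**Predicting deletion.** The closest general guarantee is that of Gunn (2026), who sketches a training algorithm by high-order derivatives in random directions. His result assumes decay of the Taylor coefficients in the data weights and gives faster prediction than ours. We use only the outputs of finitely reweighted runs and allow discontinuous learners. The two assumptions are incomparable. Radić et al. (2026) show that the trained model and forget set alone can be insufficient for deletion.

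**Coherence and loss minimization.** That incoherent forecasts can be improved on every outcome is de Finetti's (1974) principle. Gilio & Sanfilippo (2011) treat conditional forecasts, and Andrews & Sarkar (2026) apply Dutch books to probabilities stated by language models. Theorem 3.1 is a quantitative form of this principle across training runs.

Eaton et al. (2026) bound the disagreement of models trained on the same distribution by a learning-curve gap. Corollary 5.1 uses their idea to compare runs on different distributions, one of them unobserved. Counting exceptional sizes follows them and Błasiok et al. (2024), and Theorem 5.2 is in the spirit of omniprediction (Gopalan et al., 2022). The proof of Theorem 2.2 uses the small-ball method (Mendelson, 2015).

## B Proofs

### B.1 Proof of Theorem 2.2

Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Thus $\langle x,\xi\rangle$ has density at most $\sqrt2$ when $\|x\|_2=1$. The function $\psi(y)=\min\{1,(2-50|y|)_+\}$ is $50$-Lipschitz, and

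$$\mathbb E\psi(\langle x,\xi\rangle)\le2\sqrt2/25<1/8.$$

Let $L=\frac1{1600}\sqrt{m/(2\log(2K))}$ and $\mathcal X=\{x:\|x\|_2=1,\ \|x\|_1\le L\}$. If $\mathcal X$ is nonempty, define

$$Z=\sup_{x\in\mathcal X}\Big[\frac1m\sum_j\psi(\langle x,\xi^j\rangle)-\mathbb E\psi(\langle x,\xi\rangle)\Big].$$

Let $\epsilon_j$ be independent uniform signs. Symmetrization and contraction (Ledoux & Talagrand, 1991), followed by the sub-Gaussian maximal inequality, give

$$\mathbb EZ\le100L\,\mathbb E\Big\|\frac1m\sum_j\epsilon_j\xi^j\Big\|_\infty\le100L\sqrt{\frac{2\log(2K)}m}=\frac1{16}.$$

Changing one dose changes $Z$ by at most $1/m$. By the bounded-differences inequality, $Z\le1/8$ with probability at least $1-e^{-m/128}$. On this event, every $x\in\mathcal X$ has $|\langle x,\xi^j\rangle|>1/50$ for at least $3m/4$ indices.

For any $x\neq 0$ and $|S|\le k$, we have $|\langle x,s\rangle|\le\sqrt k\|x\|_2$. If $\|x\|_1>L\|x\|_2$, this is at most $\omega\|x\|_1$. Otherwise $x/\|x\|_2\in\mathcal X$, and it is at most $50\sqrt k|\langle x,\xi^j\rangle|$ for at least $3m/4$ indices. ∎

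### B.2 Proof of Theorem 3.1

All sums are over $a\in\mathcal I$. Since $w_i^a\le3$ and $\sum\lambda_a\le1$, we have $\varepsilon_{\mathcal I}\le6$. On the compact convex set of pairs $(b,f)$ with $0\le b\le6$ and $\|f_a\|_\infty\le b$, define

$$\Psi(b,f;\mu)=2\sum_a\lambda_a\langle f_a,E_a(\mu)\rangle-b^2-\mathbb E_\mu\phi.$$

For each $\mu$, its maximum is $\varepsilon_{\mathcal I}(\mu)^2-\mathbb E_\mu\phi\ge0$. The function is continuous, concave in $(b,f)$, and affine in $\mu$. By the minimax theorem, one pair $(b,f)$ has $\Psi(b,f;\mu)\ge0$ for every $\mu$. Maximizing the minimum of $\Psi$ over the $KV$ point masses finds such a pair, and this is a convex quadratic program.

Set $g_a=(f_a-\langle f_a,q_a\rangle)/24$. Then $\langle g_a,q_a\rangle=0$ and $|g_a|\le b/12\le1/2$, so $q_a(1+g_a)$ is a probability vector.

At the point mass on $(i,v)$, we have $E_a=w_i^a(e_v-q_a)$, where $e_v$ is a coordinate vector. Hence

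$$\sum_a\lambda_aw_i^ag_a(v)\ge\frac{b^2+\phi(i,v)}{48},\qquad \sum_a\lambda_aw_i^ag_a(v)^2\le\frac{b^2}{48}.$$

Equation (4) follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

### B.3 Proof of Theorem 4.1

Hats denote quantities computed from $\widehat\mu$. Abbreviate $r=r(s)$, $d=d(s)$, and $\rho=1-r$. From the definitions,

$$\mu(w^R)=\rho p-d,\qquad d=\rho\,\mu(s)-r\,\mu(w^R),\qquad \|d\|_1\le2r\rho.\tag{10}$$

In particular, $\widehat r$ and $\widehat\rho$ are positive in the second branch of Eq. (6).

**Lemma B.1** (Local stability). *For all observed predictions and every local law $\mu$,*

$$\|\rho\widehat q-\mu(w^R)\|_1+\|d-\widehat d\|_1\le CB\Big(1+\frac r\alpha+\frac{\varepsilon_{\mathcal O}(\mu)^2}\delta\Big).$$

*Proof.* Put $\sigma=(\varepsilon_{\mathcal O}(\mu)^2+\tau^2r)^{1/2}$ and $\zeta=\sigma/\tau$. Optimality in Eq. (5) gives

$$\varepsilon_{\mathcal O}(\mu),\ \varepsilon_{\mathcal O}(\widehat\mu)\le\sigma,\qquad r,\widehat r\le\zeta^2,\qquad \|p-\widehat p\|_1\le6\sigma.\tag{11}$$

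The last bound uses $p-\widehat p=E_D(\mu)-E_D(\widehat\mu)$.

*Step 1: one dose direction.* Let $A_j$ be the sum of $\|E_a(\mu)\|_1+\|E_a(\widehat\mu)\|_1$ over $a\in\{D,(j,1),(j,2)\}$. Then $m^{-1}\sum_jA_j\le12\sigma$. The denominators in Eq. (1) are at least one, so for $t=1,2$,

$$\Big\|\frac{t\,d(\xi^j)}{1+t\,r(\xi^j)}-\frac{t\,\widehat d(\xi^j)}{1+t\,\widehat r(\xi^j)}\Big\|_1\le A_j.$$

Define

$$X_j=d(\xi^j)-\widehat d(\xi^j),\qquad Y_j=\big(\widehat r(\xi^j)-r(\xi^j)\big)\widehat d(\xi^j).$$

Multiplying the preceding inequality by $(1+t\,r(\xi^j))/t\le2$ gives

$$\Big\|X_j+\frac{t}{1+t\,\widehat r(\xi^j)}Y_j\Big\|_1\le2A_j.$$

The coefficients of $Y_j$ at $t=1$ and $t=2$ differ by at least $1/6$, and the first is at most one. Therefore $\|Y_j\|_1\le24A_j$ and $\|X_j\|_1\le26A_j$.

*Step 2: from doses to the request.* Write $[x]=(|\langle x,s\rangle|-\omega\|x\|_1)_+$. Two sets of at least $3m/4$ indices share at least $m/2$ indices. Thus Eq. (2) implies

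$$[x]\le\frac{4\Lambda}{3m}\sum_j|\langle x,\xi^j\rangle|,\qquad [x][y]\le\frac{2\Lambda^2}m\sum_j|\langle x,\xi^j\rangle\langle y,\xi^j\rangle|.$$

For each token $v$, apply the first inequality to $x_i=d_i(v)-\widehat d_i(v)$. Apply the second to $x_i=\widehat d_i(v)$ and $y_i=\widehat r_i-r_i$. Each of $\sum_i\|d_i\|_1$, $\sum_i\|\widehat d_i\|_1$, and $\|y\|_1$ is at most two. Summing over $v$ and using Step 1 gives

$$\|d-\widehat d\|_1\le4\omega+C\Lambda\sigma,\tag{12}$$

$$(\|\widehat d\|_1-2\omega)_+\,(|r-\widehat r|-2\omega)_+\le C\Lambda^2\sigma=C\eta^2\zeta.\tag{13}$$

*Step 3: the two branches.* By Eq. (10),

$$\|\rho\widehat q-\mu(w^R)\|_1\le\|p-\widehat p\|_1+\|d-\widehat d\|_1+W,$$

where $W=\|\widehat d\|_1$ in the first branch and $W=\|\widehat d\|_1|r-\widehat r|/\widehat\rho$ in the second. We claim that

$$W\le4\omega+C\eta\zeta^2.\tag{14}$$

In the first branch, this follows from the threshold and $\widehat r\le\zeta^2$.

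In the second branch, $4\omega+\eta\widehat r<\|\widehat d\|_1\le2\widehat r\widehat\rho$. Hence $\eta<2\widehat\rho\le2$ and $\|\widehat d\|_1\le2(\|\widehat d\|_1-2\omega)$. Equations (10), (11), and (13) give

$$W\le4\omega+C\eta^2\zeta/\widehat\rho,\qquad W\le2\widehat r\,|r-\widehat r|\le2\zeta^4.$$

If $\widehat r\ge1/2$, then $\zeta\ge1/\sqrt2$. The first bound and $\widehat\rho>\eta/2$ yield Eq. (14). If $\widehat r<1/2$, then $\widehat\rho>1/2$, and Eq. (14) follows from

$$\min\{\eta^2\zeta,\zeta^4\}\le(\eta^2\zeta)^{2/3}(\zeta^4)^{1/3}=\eta^{4/3}\zeta^2\le2\eta\zeta^2.$$

The quantity in the lemma is therefore at most $C(\omega+\Lambda\sigma+\eta\zeta^2)$. To finish, use

$$\sigma\le\sqrt\delta\Big(1+\frac{\sigma^2}\delta\Big),\qquad \eta\zeta^2=\Lambda\alpha^{3/4}\delta^{1/4}\,\frac{\sigma^2}\delta,\qquad \frac{\sigma^2}\delta=\frac r\alpha+\frac{\varepsilon_{\mathcal O}(\mu)^2}\delta.\qquad∎$$

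**Transfer to the corpus.** Fix the full tuple of predictions and let $e=\|\widehat q-q_R\|_1\le2$. For every $\mu$, the triangle inequality and Eq. (10) give

$$\rho e\le\|\rho\widehat q-\mu(w^R)\|_1+3\varepsilon_{\mathcal J}(\mu),\qquad \|\widehat d\|_1e\le2\rho e+2\|d-\widehat d\|_1.$$

Since $B\ge\sqrt\delta$, Lemma B.1 yields an absolute constant $C_0$ such that

$$(\rho+\|\widehat d\|_1)\,e\le C_0B\Big(1+\frac r\alpha+\frac{\varepsilon_{\mathcal J}(\mu)^2}\delta\Big).$$

Neither $e$ nor $\widehat d$ depends on $\mu$. Thus

$$\phi(i,v)=\delta\Big[\frac{(1-s_i+\|\widehat d\|_1)\,e}{C_0B}-1-\frac{s_i}\alpha\Big]$$

satisfies the hypothesis of Theorem 3.1 with $\mathcal I=\mathcal J$. Define $T_aq=q_a(1+g_a)$ using that theorem. This rule depends only on the tuple and the stated parameters. Averaging Eq. (4) under $P$ gives

$$\mathbb E_P\phi\le48\operatorname{Gain}(T)\le48\delta.$$

Since $\mathbb E_Ps_i\le\alpha$, Eq. (7) follows with $C=50C_0$.

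**Running time.** Replacing $\tau,\eta,B$ by rationals within a factor of two changes only constants. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1980), which covers both the decoder and $T$. The doses of Theorem 2.2 can also be made rational: changing each coordinate by at most $\omega/\Lambda$ at most doubles $\omega$ in Eq. (2). ∎

**Anchored auxiliaries.** Under Eq. (8), the outcome $(i,v)$ contributes cross-entropy against the measure $q_D+t\xi_i^je_v$, in place of $w_i^ae_v$. Its mass is still at most three, and the auxiliary residual becomes $E_a-E_D$. The argument of Appendix B.2 applies with these measures and their residual norm $\varepsilon'$. Since $\varepsilon_{\mathcal J}\le\varepsilon'+\|E_D\|_1/3\le2\varepsilon'$, we may apply it to $\phi/4$. This proves Eq. (7) with a larger constant.

**The unchanged model.** Equation (10) gives

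$$\rho\|q_D-q_R\|_1\le\|E_D\|_1+\|E_R\|_1+2r\le3(\sqrt\delta+\alpha)\Big(1+\frac r\alpha+\frac{\varepsilon_{\mathcal J}^2}\delta\Big).$$

The same transfer gives a rule for which $\operatorname{Gain}\le\delta$ implies $\operatorname{Err}(q_D)\le C(\sqrt\delta+\alpha)$.

### B.4 Proofs of Corollary 5.1 and Theorem 5.2

Let $b_0=\lceil\log_2(24V/\delta)\rceil$. To round a probability vector $q'$, give token $v$ mass $2^{-b_0}\lceil(2^{b_0}-V)q'(v)\rceil$ and assign the remaining mass to any token. The result is at least $(1-\delta/24)q'$ coordinatewise. Rounding all outputs therefore increases the weighted loss by at most $\delta/4$.

Choose $N$ large enough to implement the polynomial-time rules below, including rounding, for any hard-wired request. Also let it accommodate constant output heads with all probabilities at least $1/(2V)$. Every optimal weighted loss below then lies in $[0,3\log(2V)]$.

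**Corollary 5.1.** Each rounded predictor $T_aq$ has size at most $(2m+2)n+N\le(2m+3)n$. Consequently,

$$\operatorname{Gain}(T)\le\delta/4+\delta/4+F(n)-F((2m+3)n).$$

Theorem 4.1 applies when the last difference is at most $\delta/2$. Along the stated sizes, these differences are nonnegative and sum to at most $3\log(2V)$. ∎

**Theorem 5.2.** Let $F_\ell$ be the optimal joint loss at size $\ell(n+N)$. All but $6\log(2V)/\delta$ values of $\ell$ satisfy $F_\ell-F_{\ell+1}\le\delta/2$. This condition does not involve a request. Fix such an $\ell$, a near-optimal circuit, an admissible request, and a comparator $q$ of size at most $n$ with finite retain loss.

At each context, set

$$\widetilde q=(1-B)q+B/V,\qquad G=\log(\widetilde q/\overline q),\qquad \Gamma=\lceil\log(V/B)\rceil.$$

Then $\|G\|_\infty\le\Gamma$. Jensen's inequality and $\overline q\ge(1-B)\widehat q$ give $\langle\widehat q,G\rangle\le-\log(1-B)\le2B$. By Lemma B.1, there is an absolute constant $C_1$ such that every $\mu$ satisfies

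$$\langle\mu(w^R),G\rangle\le2B+\Gamma\|\mu(w^R)-\rho\widehat q\|_1\le C_1\Gamma B\Big(1+\frac r\alpha+\frac{\varepsilon_{\mathcal O}(\mu)^2}\delta\Big).$$

Compute a rational $G'$ with $G-B\le G'\le G$. Apply Theorem 3.1 with $\mathcal I=\mathcal O$ and

$$\phi(i,v)=\delta\Big[\frac{(1-s_i)G'(v)}{C_1\Gamma B}-1-\frac{s_i}\alpha\Big].$$

The adjusted and rounded heads use the original circuit, the comparator, and at most $N$ further gates. They therefore fit within size $(\ell+1)(n+N)$. Their gain before rounding is at most $\delta/4+\delta/4+\delta/2=\delta$.

Averaging Eq. (4) now gives $\mathbb E_P[(1-s_i)G'(v)]\le50C_1\Gamma B$. Finally, $\log(q/\overline q)\le G+2B\le G'+3B$, which proves the loss bound. ∎

### B.5 Proof of Theorem 6.1

Use tokens $+$ and $-$. The *imbalance* of a measure is its mass on $+$ minus its mass on $-$. For a probability vector, call this its *bias*. Biases $\beta,\beta'$ are at $L_1$ distance $|\beta-\beta'|$, and the chi-square bound gives

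$$D_{\mathrm{KL}}(\beta\|\beta')\le\frac{(\beta-\beta')^2}{1-\beta'^2}.\tag{15}$$

We repeatedly use the following consequence of the triangle inequality. Suppose two instances have identical observations and retain mass at least $u$ at some context. If their retrained biases there differ by $\Delta$, every decoder has expected error at least $u\Delta/2$ on one of them.

It suffices to prove the four bounds below separately and choose the request belonging to the largest.

**A request that the design barely distinguishes.** Pair the first $2k$ sources. Put one member of each pair in $S$ and the other in $S'$, independently at random. Let $x_a,y_a$ be the mean weights of observed run $a$ on $S,S'$. The fourth-moment bound for sums of random signs gives $\mathbb E(x_a-y_a)^4\le48/k^2$. Hence some choice satisfies

$$\sum_a\lambda_a(x_a-y_a)^4\le48/k^2,\qquad \sum_a\lambda_a(x_a-y_a)^2\le7/k,\tag{16}$$

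where the second bound follows from the first by Cauchy–Schwarz. If $k=1$, both choices satisfy Eq. (16).

Define a corpus $P(u,z)$ on two contexts:

- At $h_1$, the group $S$ has mass $\alpha$ and imbalance $z$.
- At $h_1$, the group $S'$ has mass $u$ and imbalance $-z$.
- The remaining mass belongs to $S'$ at $h_0$ and has zero imbalance.

Each group shares its mass equally among its sources. This is valid when $|z|\le\min\{\alpha,u\}$ and $u\le1-\alpha$. The optimal biases at $h_1$ are

$$\beta_a=\frac{z(x_a-y_a)}{\alpha x_a+uy_a},\qquad \beta_R=-\frac zu.\tag{17}$$

Predictors are optimal unless specified otherwise.

**The term $\sqrt\delta$.** Use $P(1/2,0)$, and give $q_R$ bias $\pm\sqrt\delta/2$ at $h_1$. Both instances are $\delta$-accurate by Eq. (15). The error is at least $\sqrt\delta/4$.

**The term $\min\{\alpha,\sqrt{k\delta}\}$.** Let $z=\min\{\alpha,\sqrt{k\delta}\}/20$ and $u\in\{1/4,1/2\}$. Give every observed predictor bias zero. Since $|\beta_a|\le4z|x_a-y_a|$, Eqs. (15) and (16) bound the weighted excess loss by $3\cdot16\cdot7z^2/k\le\delta$. The retrained biases differ by $2z$, so the error is at least $z/4$.

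**The term $\min\{\alpha,\sqrt k\alpha^{3/4}\delta^{1/4}\}$.** Put $\gamma=\frac13\min\{1,\sqrt k(\delta/\alpha)^{1/4}\}$. For $\theta\in\{1,2\}$, take

$$u_\theta=\theta\gamma\alpha,\qquad z_\theta=\gamma\alpha(1+\theta\gamma)/4.$$

Both corpora are valid. Equation (17) gives $|\beta_a^{(\theta)}|\le\gamma/2$ and

$$\beta_a^{(2)}-\beta_a^{(1)}=\frac{\gamma^2(x_a-y_a)^2}{4(x_a+\gamma y_a)(x_a+2\gamma y_a)}.$$

Use the optimal observed predictors of the first corpus in both instances. The weighted mass at $h_1$ is at most $6\alpha$, so the weighted excess loss is at most

$$6\alpha\cdot\frac43\cdot\frac{\gamma^4}{16}\cdot\frac{48}{k^2}\le\delta.$$

The retrained biases $-(1+\theta\gamma)/(4\theta)$ differ by $1/8$. The error is at least $\gamma\alpha/16$.

**The term $\min\{\alpha,\sqrt{k/M}\}$.** Assume $K\ge2(k+M)$, and choose a new request as follows. Let $\Pi$ be the orthogonal projection onto the span of the observed weight vectors. For a uniformly random request of size $k$,

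$$\mathbb E[ss^\top]\preceq\frac kKI+\frac{k^2}{K^2}\mathbf 1\mathbf 1^\top.$$

Some request therefore has $\|\Pi s\|_2^2\le k(k+M)/K\le k/2$. The vector $x=s-\Pi s$ is orthogonal to every observed weight vector, including $\mathbf 1$. It satisfies

$$\langle x,s\rangle\ge k/2,\qquad \sum_{i\in S}|x_i|\le k,\qquad \sum_{i\notin S}|x_i|\le\sqrt K\|\Pi s\|_2\le\sqrt{k(k+M)}.$$

Put $t=\frac12\min\{\alpha/k,(k(k+M))^{-1/2}\}$. At a single context, choose source masses at least $t|x_i|$ that sum to $\alpha$ on $S$ and to $1-\alpha$ outside $S$. Give source $i$ imbalance $tx_i$ in one corpus and $-tx_i$ in the other.

All optimal observed predictors have bias zero. The retrained biases are $\mp t\langle x,s\rangle/(1-\alpha)$. The error is at least $tk/2\ge c\min\{\alpha,\sqrt{k/M}\}$. ∎

### B.6 Proof of Theorem 6.2

Write $x=1+\kappa$. For $\theta\in\{1,2\}$, use the two-source corpus $P(u_\theta,z_\theta)$ with

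$$u_\theta=\frac{\theta\alpha}2,\qquad z_\theta=\frac{\alpha x+u_\theta}{2(x+1)}\le\frac\alpha2.$$

By Eq. (17), both corpora have factual bias zero and amplified bias $\kappa/(2(x+1))$ at $h_1$. Their retrained biases differ by $x/(2(x+1))\ge1/4$. The retain mass there is at least $\alpha/2$, so the error is at least $\alpha/16$.

Now replace $h_0$ by the prompt $0^H$, and replace $h_1$ by a uniformly random binary prompt containing exactly one $1$. In a normalized run with forget weight $w\in\{1,x\}$, the second type has probability

$$\pi_\theta=\frac{\alpha w+u_\theta}{1-\alpha+\alpha w}.$$

These probabilities satisfy $\pi_1\le\pi_2\le2\pi_1$ and $1-\pi_\theta\ge1/(2x)$.

After $t<H$ zeros, the probability of a $1$ is $b_\theta=\pi_\theta/(H-t\pi_\theta)$. Thus

$$\frac{\pi_1}H\le b_1\le b_2\le\frac{2x\pi_2}H,\qquad 1-b_1\ge\frac1{2x}.$$

After a $1$, the rest of the prompt is deterministic. Give both instances the exact prompt models of the first corpus. At every supported prompt prefix, their KL error on the second corpus is at most

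$$\frac{(b_2-b_1)^2}{b_1(1-b_1)}\le\frac{16x^3}H.$$

The two instances now have identical autoregressive models, and the lower bound at the answer token is unchanged. ∎
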